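# EXACT SCRAMBLED-NET CONVERGENCE EXPONENTS FOR THE GENZ AND TILTED ESTIMATORS OF MULTIVARIATE STUDENT-*t* PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether exponential tilting changes the order of convergence when a multivariate student-*t* box probability is estimated by randomized quasi-Monte Carlo. For scrambled nets in base 2 and fixed dimension, we prove error bounds $n^{-\rho+o(1)}$ with explicit exponents $\rho\in[1,3/2]$ for the Genz estimator and, for more than one degree of freedom, for the tilted estimator. Under simple nonvanishing conditions we prove matching lower bounds. Tilting can move the exponent either way. On a negatively correlated test problem it raises the exponent from $11/10$ to $4/3$. On upper tail regions with positive equicorrelation it lowers the exponent to $1$.

## 1 INTRODUCTION

Let $L$ be the lower triangular Cholesky factor of a $d\times d$ positive definite matrix $\Sigma$. Let $\mathbf Z\sim\mathsf N(\mathbf 0,I_d)$, and let $R$ be an independent $\chi_\nu$ variable with density $f_\nu$. Then $\sqrt\nu L\mathbf Z/R$ has the multivariate student-*t* distribution, and it falls in the box $[\mathbf l,\mathbf u]$ with probability

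$$\ell=\mathbb P(R\mathbf l\leqslant\sqrt\nu L\mathbf Z\leqslant R\mathbf u).$$

The standard estimator of $\ell$ uses separation of variables (Genz 1992, Genz and Bretz 2009). Botev and L'Ecuyer (2015) modify it by shifting the means of the normal variables and replacing the law of $R$ by a truncated normal. They observe large gains under negative correlation and almost none under strong positive correlation. Botev and Chen (2022) give conditions for bounded relative error in the tail.

With independent sampling, tilting affects only the constant in front of $n^{-1/2}$. Estimators of this type, however, are usually run on randomized quasi-Monte Carlo points (Genz and Bretz 2009, Botev 2017, S. Liu 2023). The purpose of this article is to find the order of convergence of each estimator on scrambled nets, and thereby to decide whether tilting helps or hurts that order.

Scrambled nets have root mean square error $n^{-3/2+o(1)}$ for smooth integrands (Owen 1997b), but the derivatives of our integrands can blow up at the boundary of the unit cube. For such integrands, the closest earlier results are upper bounds under the boundary growth condition of Owen (2006). He, Zheng, and Wang (2023) apply this condition to importance sampling, and Y. Liu (2024) converts its exponents into variance bounds. Ouyang, Wang, and He (2024) recover the order $3/2$ with heavier-tailed proposals. These results do not identify the rate for a sequentially truncated proposal. The rates for separation of variables reported by Hickernell (2018) and Cao et al. (2021) are empirical.

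Our main contribution is a formula for each of the two exponents, in terms of $\nu$, the number of two-sided constraints, and an extremal problem on a polyhedral cone. For the tilted estimator with $\nu>1$, the formula is exact if the tilt of every simulated normal variable is nonzero, or if the box contains the origin. For the Genz estimator it is exact if the lower triangle of $L$ and the finite bounds have no zero entries and, when all constraints are one-sided, a certain derivative does not vanish. The lower bounds concern the given integrand rather than the worst member of a class, and they hold for every sequence of base-2 nets of bounded quality parameter.

Section 2 writes both estimators as integrals over the unit cube. Section 3 states the rates, and Section 4 compares them. The main proofs are in the appendices.

## 2 THE TWO ESTIMATORS AS INTEGRALS OVER THE UNIT CUBE

We assume that $l_k<u_k$ and that at least one of the two is finite. Let $\kappa$ be the number of indices for which both are finite. Write $\mathbf x=(x_0,\ldots,x_d)=(r,z_1,\ldots,z_d)$ and define the linear forms

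$$a_k=\frac{r\,l_k\nu^{-1/2}-\sum_{j<k}L_{kj}z_j}{L_{kk}},\qquad b_k=\frac{r\,u_k\nu^{-1/2}-\sum_{j<k}L_{kj}z_j}{L_{kk}}.$$

An infinite bound gives an endpoint that is identically infinite, and the corresponding terms are omitted from all derivatives. The region of integration is the cone

$$\mathscr R=\{\mathbf x: r\geqslant0,\ a_k\leqslant z_k\leqslant b_k\text{ for }k=1,\ldots,d\}.$$

Let $\phi$ and $\Phi$ be the standard normal density and cdf, and let $\bar\Phi=1-\Phi$. For $\mu\in\mathbb R^d$ with $\mu_d=0$, put $P_k=\Phi(b_k-\mu_k)-\Phi(a_k-\mu_k)$. Given $\mathbf w=(w_0,\ldots,w_{d-1})\in(0,1)^d$, both estimators take $r$ to be the $w_0$-quantile of a radial law and then solve

$$\Phi(z_k-\mu_k)=(1-w_k)\Phi(a_k-\mu_k)+w_k\Phi(b_k-\mu_k),\qquad k=1,\ldots,d-1.\tag{1}$$

The Genz estimator uses the radial density $f_\nu$ and $\mu=\mathbf 0$. The tilted estimator uses the $\mathsf N(\eta,1)$ law truncated to $(0,\infty)$. Their likelihood ratios are

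$$F_{\rm G}(\mathbf w)=\prod_{k=1}^dP_k,\qquad F_{\rm T}(\mathbf w)=\text{const.}\times r^{\nu-1}\exp\Big(-\eta r-\sum_{j<d}\mu_jz_j\Big)\prod_{k=1}^dP_k,$$

and both integrate to $\ell$. The *minimax tilt* of Botev and L'Ecuyer (2015) is the pair $(\eta,\mu)$ that minimizes the supremum of $F_{\rm T}$.

A $(t,m,d)$-net in base 2 is a set of $n=2^m$ points with exactly $2^t$ points in every dyadic box of volume $2^{t-m}$. Sobol' points are an example. We fix $t$, take any such net for each $m$, and apply nested uniform scrambling (Owen 1997a). We write $\mathrm{rmse}_n(F)$ for the root mean square error of the average of $F$ over the scrambled points. All limits are as $n\to\infty$ with the other parameters fixed.

## 3 THE CONVERGENCE EXPONENTS

### 3.1 Two Constants of the Cone

For $\mathbf x\in\mathscr R$, let $\delta_k$ be the distance from $0$ to $[a_k,b_k]$, and put

$$\xi_0^2=r^2,\qquad \xi_j^2=z_j^2-\delta_j^2\quad(j\geqslant1),\qquad D_k=\sum_{j=0}^{k-1}\xi_j^2 .$$

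Let $\mathscr R_k$ be the part of $\mathscr R$ on which $z_k$ equals $a_k$ or $b_k$. With infima taken over points where the denominator is positive, define

$$\theta_{\rm T}=\inf_{\mathbf x\in\mathscr R}\frac{\|\mathbf x\|^2}{D_d(\mathbf x)},\qquad\theta_{\rm G}=\min_{1\leqslant k\leqslant d}\ \inf_{\mathbf x\in\mathscr R_k}\frac{\|\mathbf x\|^2}{D_k(\mathbf x)}.\tag{2}$$

The infima are attained, by homogeneity and compactness. Since $D_k\leqslant D_d\leqslant\|\mathbf x\|^2$, we have $1\leqslant\theta_{\rm T}\leqslant\theta_{\rm G}$.

Informally, the target density decays like $\mathrm e^{-\|\mathbf x\|^2/2}$ and the proposal density like $\mathrm e^{-D_d/2}$. A net of $n$ points reaches out to $D_d\approx2\ln n$, where it leaves unresolved a target mass of about $n^{-\|\mathbf x\|^2/D_d}$. The tilted weight varies everywhere, so every direction of the cone matters. The Genz weight is nearly constant where the constraints are slack, and only the boundary of the cone matters.

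### 3.2 The Rates

The upper bounds below are proved in Appendix A and the lower bounds in Appendix B.

**Theorem 3.1** (Tilted Estimator)**.** *Let $\nu>1$ and*

$$\rho_{\rm T}=\min\{3/2,\ \nu+\kappa,\ \theta_{\rm T}\}.$$

*For every tilt $(\eta,\mu)$ we have $\mathrm{rmse}_n(F_{\rm T})\leqslant n^{-\rho_{\rm T}+o(1)}$. Moreover, $\mathrm{rmse}_n(F_{\rm T})=n^{-\rho_{\rm T}+o(1)}$ if either*

*(a) $\mu_j\neq0$ for $j=1,\ldots,d-1$, or*

*(b) $\mathbf l\leqslant\mathbf 0\leqslant\mathbf u$, in which case $\rho_{\rm T}=1$.*

Thus all tilts satisfying (a) have the same exponent. Condition (a) is often easy to check for the minimax tilt. At the saddle point of Botev and L'Ecuyer (2015, Theorem 3.1), stationarity in $(\eta,\mu)$ says that $r$ and the $z_k$ are means of truncated normal laws. The saddle point is therefore interior to $\mathscr R$, and hence also stationary in $\mathbf z$. When $\mathbf u=\infty$ this gives

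$$\mu_j=\sum_{k>j}\frac{L_{kj}}{L_{kk}}\,\frac{\phi(a_k-\mu_k)}{P_k}.\tag{3}$$

So (a) holds if $\mathbf u=\infty$ and the entries of $L$ below the diagonal are all positive or all negative.

For the next theorem, let $\Pi(r)=\mathbb P(r\mathbf l\leqslant\sqrt\nu L\mathbf Z\leqslant r\mathbf u)$.

**Theorem 3.2** (Genz Estimator)**.** *Let $\nu>0$ and*

$$\rho_{\rm G}=\min\Big\{3/2,\ 1+\frac{\max(\kappa,1)}{\nu},\ \theta_{\rm G}\Big\}.$$

*Then $\mathrm{rmse}_n(F_{\rm G})\leqslant n^{-\rho_{\rm G}+o(1)}$. Suppose in addition that all $L_{kj}$ with $j<k$ and all finite bounds are nonzero and, if $\kappa=0$, that $\Pi'(0+)\neq0$. Then $\mathrm{rmse}_n(F_{\rm G})=n^{-\rho_{\rm G}+o(1)}$.*

When $\mathbf u=\infty$, the derivative $\Pi'(0+)$ is a combination of the $l_k$ with negative coefficients. The last condition then holds if $\mathbf l>\mathbf 0$ or $\mathbf l<\mathbf 0$.

The theorems separate two effects of tilting. Replacing the $\chi_\nu$ proposal removes the ceiling $1+\max(\kappa,1)/\nu$, which is severe for large $\nu$. The price is that $\theta_{\rm G}$ is replaced by the possibly smaller $\theta_{\rm T}$.

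### 3.3 Restoring the Exponent 3/2

Following the idea of Ouyang, Wang, and He (2024), we can trade efficiency in the constant for a better exponent by widening the proposal. Since $\mathscr R$ is a cone, it suffices to multiply the simulated point $(r,z_1,\ldots,z_{d-1})$ by some $\sigma\geqslant1$. The likelihood ratio becomes

$$F_\sigma=F_{\rm T}\times\sigma^{\nu+d-1}\exp\Big(-\frac{\sigma^2-1}{2}\sum_{j=0}^{d-1}x_j^2\Big)\frac{P_d(\sigma\mathbf x)}{P_d(\mathbf x)}.$$

**Proposition 3.3** (Rescaling)**.** *For $\nu>1$ and every tilt, $F_\sigma\leqslant\sigma^{\nu+d}F_{\rm T}$ and*

$$\mathrm{rmse}_n(F_\sigma)\leqslant n^{-\min\{3/2,\ \nu+\kappa,\ \sigma^2\theta_{\rm T}\}+o(1)}.$$

In particular, $\sigma^2=3/2$ gives error at most $n^{-3/2+o(1)}$ on every box when $\nu\geqslant3/2$.

## 4 A COMPARISON OF THE TWO ESTIMATORS

The gap between the exponents can be as large as the range $[1,3/2]$ allows. For $d=1$, $\Sigma=1$, $\nu=2$ and the interval $[-1,1]$, the theorems give the exact exponents $\rho_{\rm G}=3/2$ and $\rho_{\rm T}=1$. On upper tail regions, the outcome depends on the sign of the dependence. Write $\mathbf Y=L\mathbf Z$.

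**Corollary 4.1** (Sign of the Dependence)**.** *Let $d\geqslant2$, $\nu>1$, $\mathbf l>\mathbf 0$ and $\mathbf u=\infty$, and use the minimax tilt. In each of the following cases both exponents are exact.*

*(i) If for each $k$ all coefficients in the regression of $Y_k$ on $Y_1,\ldots,Y_{k-1}$ are positive, then $\rho_{\rm T}=1<\rho_{\rm G}$.*

*(ii) If $L_{kj}<0$ for all $j<k$, and $\nu>2$, $l_d>L_{dd}$, and $\nu L_{dj}^2>L_{dd}^2$ for all $j<d$, then $\rho_{\rm G}=1+1/\nu<\rho_{\rm T}$.*

*Proof.* (i) Let $\beta=(\beta_{kj})$ be the strictly lower triangular matrix of regression coefficients. Then $L=(I-\beta)^{-1}\operatorname{diag}(L)$, so $L_{kj}>0$ for $j<k$. Exactness follows from (3) and the two theorems. The point with $z_{d-1}=1$ and all other coordinates zero lies in $\mathscr R$ and has every $\delta_k=0$. Hence $\theta_{\rm T}=1$.

Suppose that $\theta_{\rm G}=1$. Then some nonzero $\mathbf x\in\mathscr R_k$ has $\delta_j=0$ for $j<k$ and $z_j=0$ for $j\geqslant k$. Because $l_1>0$, this forces $r=0$. Thus $\mathbf y=L\mathbf z\geqslant\mathbf 0$ and $0=y_k=\sum_{j<k}\beta_{kj}y_j$. It follows that $\mathbf x=\mathbf 0$, a contradiction.

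(ii) Exactness follows as before. By induction, $z_j\geqslant a_j\geqslant0$ on $\mathscr R$. The smallest coefficient $c$ of the form $a_d$ exceeds $\nu^{-1/2}$, and $\|\mathbf x\|^2-D_d\geqslant a_d^2\geqslant c^2D_d$. Therefore $\theta_{\rm G}\geqslant\theta_{\rm T}>1+1/\nu$. ∎

We now evaluate the exponents for the two structured scale matrices of Botev and L'Ecuyer (2015).

**Example 4.2** (Negative Equicorrelation)**.** Let $d\geqslant2$ and $\Sigma^{-1}=\frac12(I_d+\mathbf 1\mathbf 1^\top)$. All conditional covariances of distinct coordinates are negative, so $L_{kj}<0$ for $j<k$. For the region $[\gamma,\infty)^d$ with $\gamma>0$, we claim that

$$3d(d+1)\gamma^2\geqslant2\nu\quad\Longrightarrow\quad\theta_{\rm T}=4/3 .$$

Put $c=r\gamma/\sqrt\nu$ and write $L\mathbf z=c\mathbf 1+\mathbf s$ with $\mathbf s\geqslant\mathbf 0$. In (2) we may take $s_d=0$, and then $D_d=\|\mathbf x\|^2-H$ with $H=\sum_k\delta_k^2$. Let $S=\sum_js_j$ and $H_0=d(d+1)c^2/2$. We have

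$$\|\mathbf z\|^2=\tfrac12\|c\mathbf 1+\mathbf s\|^2+\tfrac12(dc+S)^2\leqslant H_0+(d+1)cS+S^2 .$$

Each $\delta_k=a_k$ is nondecreasing in $\mathbf s$, and $H=H_0$ at $\mathbf s=\mathbf 0$. Also, $2\delta_d=(d+1)c+S$. Hence $4H\geqslant4H_0+2(d+1)cS+S^2$, and

$$4H-\|\mathbf z\|^2\geqslant3H_0\geqslant r^2 .$$

Thus $H\geqslant\|\mathbf x\|^2/4$. Equality holds when $r=0$ and $\mathbf s$ is the $(d-1)$st unit vector, which proves the claim.

On $[-1,\infty)^d$, Theorem 3.1(b) gives $\rho_{\rm T}=1$. Take $z_1>0$ and $z_2=\cdots=z_d=0$, and choose $r$ so that the second constraint is tight. By symmetry all later constraints are tight too, so this point lies in $\mathscr R_2$ and shows that $\theta_{\rm G}=1$.

On the orthant $[0,\infty)^d$ we again have $\rho_{\rm T}=1$. Here $F_{\rm G}$ does not depend on $r$. The remark at the end of Appendix A, together with the calculation above at $r=0$, gives $\mathrm{rmse}_n(F_{\rm G})\leqslant n^{-4/3+o(1)}$.

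**Example 4.3** (Positive Equicorrelation)**.** Let $\Sigma=(1-\varrho)I_d+\varrho\mathbf 1\mathbf 1^\top$ with $0<\varrho<1$. The regression coefficients are $\beta_{kj}=\varrho/(1+(k-2)\varrho)>0$, so Corollary 4.1(i) applies to every upper tail region.

Table 1: Convergence exponents for $\nu=10$ and any $d\geqslant3$, with the minimax tilt.

| scale matrix | region | Genz | tilted |
|---|---|---|---|
| Example 4.2 | $[1,\infty)^d$ | $11/10$ | $4/3$ |
| Example 4.2 | $[0,\infty)^d$ | at least $4/3$ | $1$ |
| Example 4.2 | $[-1,\infty)^d$ | $1$ | $1$ |
| Example 4.3 | $[1,\infty)^d$ | in $(1,11/10]$ | $1$ |

## 5 CONCLUDING REMARKS

Under the conditions of Theorems 3.1 and 3.2, we have found the exact scrambled-net exponents of the Genz and tilted estimators. The first is governed by the boundary of the cone $\mathscr R$ and the second by the whole cone. On upper tail regions, the contrast between positive and negative correlation seen in the experiments of Botev and L'Ecuyer (2015) also appears in the order of convergence.

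The results are asymptotic in $n$ for fixed $d$. In high dimensions tilting can reduce the variance by many orders of magnitude, so a better exponent for the Genz estimator need not show at any feasible sample size. Outside the stated nonvanishing conditions the theorems give only upper bounds. Randomly shifted lattice rules would need a separate analysis.

## APPENDIX A: PROOF OF THE UPPER BOUNDS

**The variance formula.** Let $v\subseteq\{0,\ldots,d-1\}$ be nonempty and let $\mathbf h\in\{0,1,\ldots\}^v$, with $|\mathbf h|=\sum_jh_j$. Consider the orthonormal products of Haar functions of the variables $w_j$, $j\in v$, whose supports have sides $2^{-h_j}$. Let $V_{v,\mathbf h}$ be the sum of the squared coefficients of $F$ on these products. For $F\in L^2$, Owen (1997a) shows that

$$\mathrm{rmse}_n(F)^2=\frac1n\sum_{v,\mathbf h}\Gamma_{v,\mathbf h}V_{v,\mathbf h},\qquad\Gamma_{v,\mathbf h}=\frac1n\sum_{i,i'}\prod_{j\in v}\mathrm{sg}_j(i,i')\geqslant0.\tag{4}$$

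Here $\mathrm{sg}_j(i,i')$ is $1$, $-1$ or $0$ according as the $j$th coordinates of points $i$ and $i'$ share more than, exactly, or fewer than $h_j$ leading binary digits. The gain $\Gamma_{v,\mathbf h}$ vanishes if $|\mathbf h|+|v|\leqslant m-t$, and it is bounded by a constant depending only on $t$ and $d$ (Owen 1998).

**Notation.** Complete the simulated point by taking $z_d$ to be the point of $[a_d,b_d]$ nearest to $0$. With $H=\sum_{k=1}^d\delta_k^2$, we then have $\|\mathbf x\|^2=D_d+H$. Put

$$\hat w_j=\min(w_j,1-w_j),\qquad\underline r=\min(r,1),\qquad E_j=\mathrm e^{\xi_j^2/2},\qquad\tau_j=\partial x_j/\partial w_j .$$

Let $\lambda=1$ for the tilted estimator and $\lambda=\nu$ for the Genz estimator. We write $A\lesssim B$ for $A\leqslant C\mathrm e^{C\|\mathbf x\|}B$, where $C$ does not depend on $\mathbf w$.

**Step 1: sizes.** Let $\zeta$ be the $w$-quantile of the standard normal law truncated to $[a,b]$, and let $c$ be the point of $[a,b]$ nearest to $0$. Then

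$$\Phi(b)-\Phi(a)\leqslant\min(1,b-a)\,\mathrm e^{-c^2/2},\qquad\hat w\leqslant\mathrm e^{-(\zeta^2-c^2)/2}.\tag{5}$$

For the second inequality, assume by symmetry that $\zeta\geqslant c\geqslant0$, and integrate $\phi(y+\zeta-c)\leqslant\phi(y)\phi(\zeta)/\phi(c)$ over $c\leqslant y\leqslant b-\zeta+c$.

We apply (5) to $[a_j-\mu_j,b_j-\mu_j]$. The shift changes the squares by $O(1+\|\mathbf x\|)$, and $\tau_j=P_j/\phi(z_j-\mu_j)$ for $j\geqslant1$. Together with the explicit radial densities, this gives, for $j\geqslant1$,

$$\tau_j\lesssim E_j\lesssim\frac1{\hat w_j},\qquad\tau_0\lesssim\underline r^{\,1-\lambda}E_0,\qquad\frac{E_0}{\underline r^{\,\lambda}}\lesssim\frac1{\hat w_0},\qquad\prod_kP_k\lesssim\underline r^{\,\kappa}\mathrm e^{-H/2}.\tag{6}$$

By (5) and induction on $j$, we also have $\|\mathbf x\|\leqslant C\big(1+\sum_j\sqrt{\ln(1/\hat w_j)}\big)$. So the factor hidden in $\lesssim$ is at most $C_\varepsilon\prod_j\hat w_j^{-\varepsilon}$ for every $\varepsilon>0$. In particular, both integrands are in $L^2$.

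**Step 2: derivatives of $\ln P_k$.** Let $\bar\delta_k$ be the distance from $0$ to the complement of $(a_k,b_k)$. Let $\partial$ be a partial derivative in $\mathbf x$ of positive order, with at most one differentiation in $r$. Then

$$|\partial\ln P_k|\lesssim\mathrm e^{-\bar\delta_k^2/2},\tag{7}$$

except for an extra factor $1/\underline r$ when constraint $k$ is two-sided and $r$ is differentiated.

If $\bar\delta_k\geqslant1+|\mu_k|$, then $P_k\geqslant1/2$, and the derivatives of $P_k$ are polynomial multiples of $\phi(a_k-\mu_k)$ and $\phi(b_k-\mu_k)$. This gives (7). Otherwise a polynomial bound suffices. For a one-sided constraint, it holds because the derivatives of $\ln\bar\Phi(y)$ are polynomials in $y$ and $\phi(y)/\bar\Phi(y)\leqslant1+|y|$. For a two-sided constraint, $b_k-a_k=cr$ with $c>0$ constant, and

$$P_k=cr\int_0^1\phi(a_k-\mu_k+cry)\,\mathrm dy .$$

Each derivative of this integral is at most a polynomial times the integral itself.

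**Step 3: mixed derivatives.** Let $X_j=\tau_j^{-1}\partial/\partial w_j$. Then $X_jx_i=0$ for $i<j$ and $X_jx_j=1$. For $j<i<d$, differentiating (1) gives

$$X_jz_i=A_iX_ja_i+B_iX_jb_i,\qquad A_i=\frac{(1-w_i)\phi(a_i-\mu_i)}{\phi(z_i-\mu_i)},\quad B_i=\frac{w_i\phi(b_i-\mu_i)}{\phi(z_i-\mu_i)}.\tag{8}$$

Concavity of $\phi\circ\Phi^{-1}$ and (1) imply $A_i+B_i\leqslant1$. Moreover, $X_jA_i=A_i[(z_i-\mu_i)X_jz_i-(a_i-\mu_i)X_ja_i]$, and similarly for $B_i$.

Let $\mathscr P_j$ be the algebra of polynomials in $x_0,\ldots,x_{d-1}$, in the $A_i,B_i$ with $i>j$, and in the $\mathbf z$-derivatives of positive order of the $\ln P_k$. Its elements are $\lesssim1$ in absolute value, and $\mathscr P_j\subseteq\mathscr P_{j-1}$. For $j\geqslant1$, the operator $X_j$ maps $\mathscr P_j$ into itself, and $\mathscr P_j$ contains $X_j\ln F$ and every $X_j\ln\tau_i$ with $i>j$.

Let $\partial^v=\prod_{j\in v}\partial/\partial w_j$. Differentiating in decreasing order of the indices, we obtain

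$$\partial^vF=F\,S_v\prod_{j\in v}\tau_j,$$

where $S_v\in\mathscr P_{\min v}$ if $0\notin v$. If $0\in v$, the final application of $X_0$ introduces into each monomial at most one factor that is an $r$-derivative of some $\ln P_k$ or equals $(\nu-1)/r$. The latter occurs only for $F_{\rm T}$.

For $F_{\rm G}$, the first differentiation produces $\sum_{k>j}X_j\ln P_k$ with $j=\max v$. Every monomial of $S_v$ therefore contains a derivative of some $\ln P_k$ with $k>\max v$. With $\iota=\mathbb I\{0\in v\}$, (6) and (7) now give

$$|\partial^vF_{\rm T}|\lesssim\underline r^{\,(\nu+\kappa-2)\iota}\,\mathrm e^{-H/2}\prod_{j\in v}E_j,$$

$$|\partial^vF_{\rm G}|\lesssim\underline r^{\,(\max(\kappa,1)-\nu)\iota}\sum_{k>\max v}\mathrm e^{-(H+\bar\delta_k^2)/2}\prod_{j\in v}E_j .$$

**Step 4: the cone.** Let $\alpha=\rho-1\in[0,1/2]$, where $\rho$ is $\rho_{\rm T}$ or $\rho_{\rm G}$. In both cases the power of $\underline r$ above is at most $\underline r^{\,\lambda(\alpha-1)\iota}$.

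For the tilted estimator, (2) gives $H\geqslant\alpha D_d$, so $\mathrm e^{-H/2}\leqslant\prod_{j\in v}E_j^{-\alpha}$.

For the Genz estimator, fix $k$. Let $K$ be the polyhedron of all $(z_k,\ldots,z_d)$ that complete $(x_0,\ldots,x_{k-1})$ to a point of $\mathscr R$, and let $\Delta$ be the distance from the origin to $\partial K$. If $\mathbf 0\in K$, then $\Delta\leqslant\bar\delta_k$. Otherwise $\Delta^2\leqslant\sum_{j\geqslant k}z_j^2$. Completing $(x_0,\ldots,x_{k-1})$ by a nearest point of $\partial K$ gives a point $\mathbf x'\in\mathscr R_i$ for some $i\geqslant k$, and

$$D_k+\sum_{j<k}\delta_j^2+\Delta^2=\|\mathbf x'\|^2\geqslant\theta_{\rm G}D_i(\mathbf x')\geqslant\theta_{\rm G}D_k .$$

Consequently,

$$H+\bar\delta_k^2+\sum_{k\leqslant j<d}\xi_j^2=\sum_{j<k}\delta_j^2+\bar\delta_k^2+\sum_{j\geqslant k}z_j^2\geqslant\alpha D_k .$$

Since $\mathrm e^{-(H+\bar\delta_k^2)/2}\leqslant1$, we may raise the resulting bound to the power $1-\varepsilon$. For $k>\max v$ this yields

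$$\mathrm e^{-(H+\bar\delta_k^2)/2}\leqslant\prod_{j\in v}E_j^{-\alpha+\varepsilon}\prod_{j\notin v}E_j^{1-\varepsilon}.$$

By Step 1, both integrands therefore satisfy

$$|\partial^vF|\leqslant C\prod_{j\in v}\hat w_j^{\alpha-1-2\varepsilon}\prod_{j\notin v}\hat w_j^{-1+\varepsilon/2}.$$

The last product is integrable. Hence, for every $\beta\in(-1/2,\alpha)$,

$$\int|\partial^vF|\prod_{j\notin v}\mathrm dw_j\leqslant C\prod_{j\in v}\hat w_j^{\beta-1}.\tag{9}$$

**Step 5: summation.** This step follows Y. Liu (2024). A Haar function on an interval $I$ of length $2^{-h}$ has primitive $\Lambda(w)=2^{h/2}\operatorname{dist}(w,I^c)$. Writing a Haar coefficient as an average of mixed differences bounds it by $\int|\partial^vF|\prod_{j\in v}\Lambda_j$. If $I$ is the $i$th interval from the nearer end of $(0,1)$, then

$$\int\hat w^{\beta-1}\Lambda(w)\,\mathrm dw\leqslant C\,2^{-h(1/2+\beta)}\,i^{\beta-1}.$$

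Since $\beta<1/2$, the series $\sum_ii^{2\beta-2}$ converges, and (9) gives $V_{v,\mathbf h}\leqslant C2^{-(1+2\beta)|\mathbf h|}$. By (4), $\mathrm{rmse}_n(F)^2\leqslant Cm^{d-1}n^{-2-2\beta}$. Letting $\beta\uparrow\alpha$ proves both upper bounds. ∎

**Proof of Proposition 3.3.** Substitution in the integral gives $P_d(\sigma\mathbf x)\leqslant\sigma P_d(\mathbf x)$, which implies the pointwise bound. Steps 1–3 apply to $F_\sigma$ after adding the derivatives of $\ln P_d(\sigma\mathbf x)$ to the algebras. In the resulting estimate, $H$ is replaced by $H+(\sigma^2-1)\|\mathbf x\|^2\geqslant(\sigma^2\theta_{\rm T}-1)D_d$. Steps 4 and 5 finish the proof. ∎

**Remark** (Orthants)**.** If all finite bounds are zero, then $\mathbf z$ and $F_{\rm G}$ do not depend on $w_0$. Only sets with $0\notin v$ contribute, and the argument can be run with $r=0$. The upper bound then holds with exponent $\min\{3/2,\theta_{\rm G}^0\}$, where $\theta_{\rm G}^0$ is defined as in (2) on the slice $r=0$.

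## APPENDIX B: PROOF OF THE LOWER BOUNDS

**Step 1: reduction to one Haar coefficient.** Individual gains can vanish, but not on a long diagonal run. If $|\mathbf h|\geqslant m$, then

$$\Gamma_{v,\mathbf h+i\mathbf 1}\geqslant1/2\quad\text{for some }0\leqslant i<2^{t+1}.\tag{10}$$

Indeed, let $nN_i$ be the number of ordered pairs of points that share at least $h_j+i$ digits in every coordinate $j\in v$. Then $1\leqslant N_{i+1}\leqslant N_i\leqslant2^t$, so $N_i-N_{i+1}\leqslant1/2$ for some $i<2^{t+1}$. By (4), $\Gamma_{v,\mathbf h+i\mathbf 1}\geqslant N_{i+1}-(N_i-N_{i+1})\geqslant1/2$.

For each $j\in v$, choose one end of $(0,1)$. The *window* at level $\mathbf h$ is the dyadic box near these ends on which $\hat w_j=2^{-h_j}\omega_j$ with $1\leqslant\omega_j\leqslant2$. Let $F_v$ be the integral of $F$ over the variables outside $v$. Let $\chi=1$ on $[1,3/2)$ and $\chi=-1$ on $[3/2,2]$, and put

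$$M_{\mathbf h}=\int_{[1,2]^v}F_v\prod_{j\in v}\chi(\omega_j)\,\mathrm d\omega_j .$$

Then $V_{v,\mathbf h}\geqslant2^{-|\mathbf h|}M_{\mathbf h}^2$. If $m\leqslant|\mathbf h|\leqslant m+d$, it follows from (4) and (10) that

$$\mathrm{rmse}_n(F)\geqslant\frac cn\min_{0\leqslant i<2^{t+1}}|M_{\mathbf h+i\mathbf 1}|.\tag{11}$$

We shall use $J(\gamma)=\int_1^2\omega^\gamma\chi(\omega)\,\mathrm d\omega$. By monotonicity of the integrands, $J(\gamma)\neq0$ for $\gamma\neq0$, and $J'(0)\neq0$.

**Step 2: the radial variable.** Take $v=\{0\}$. Then $F_v=\Pi(r)$ for the Genz estimator, and $F_v$ is proportional to $r^{\nu-1}\mathrm e^{-\eta r}\Pi(r)$ for the tilted estimator. As $r\downarrow0$, we have $\Pi(r)\sim cr^\kappa$ and $w_0\sim c'r^\lambda$ with $c,c'>0$. Under the hypotheses of the theorems, therefore,

$$F_v(w_0)-F_v(0+)\sim c''w_0^{\gamma},\qquad c''\neq0,$$

where $\gamma=\nu+\kappa-1$ for $F_{\rm T}$ and $\gamma=\max(\kappa,1)/\nu$ for $F_{\rm G}$. By (11), $\mathrm{rmse}_n\geqslant cn^{-1-\gamma}$.

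In particular, $F_v$ is a nonconstant $C^1$ function, so its derivative is bounded away from zero on some interval. This gives $V_{v,h}\geqslant c2^{-2h}$ for large $h$, and (10) yields $\mathrm{rmse}_n\geqslant cn^{-3/2}$.

In case (b) of Theorem 3.1, the point $(1,0,\ldots,0)$ shows that $\theta_{\rm T}=1$. Here $\Pi$ is nondecreasing and bounded, and $\Pi'(r)=O(\mathrm e^{-cr^2})$. On the windows near $w_0=1$ we have $r\sim s=\sqrt{2\ln n}$ and $F_v=n^{o(1)}$. The derivative of $\ln F_v$ in $\ln(1/\hat w_0)$ is asymptotic to $-\eta/s$ if $\eta\neq0$, and to $(\nu-1)/s^2$ otherwise. Hence $|M_h|=n^{o(1)}$, which settles case (b).

It remains to prove $\mathrm{rmse}_n\geqslant n^{-\theta-o(1)}$, where $\theta$ is $\theta_{\rm T}$ or $\theta_{\rm G}$.

**Step 3: windows in a generic direction.** Fix $1\leqslant q\leqslant d$, let $v=\{0,\ldots,q-1\}$, and let $\mathscr C$ be the projection of $\mathscr R$ on these coordinates. Take $\mathbf y$ in the interior of $\mathscr C$ with no zero coordinate, such that none of the finite forms $a_k,b_k$ with $k\leqslant q$ vanishes at $\mathbf y$ unless it vanishes identically. Such points are dense in $\mathscr C$.

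Call $k\leqslant q$ *active* if $\delta_k(\mathbf y)>0$, and then let $c_k$ be whichever of the forms $a_k,b_k$ is nearer to zero at $\mathbf y$. For inactive $k$, put $c_k\equiv0$. Define a real-analytic map $\Upsilon$ on $(0,\infty)^q$ recursively by

$$\Upsilon_0=\sqrt{2p_0},\qquad\Upsilon_j=\operatorname{sign}(y_j)\sqrt{2p_j+c_j(\Upsilon)^2}.$$

It is a local diffeomorphism, and $\Upsilon(\bar{\mathbf p})=\mathbf y$ for $\bar p_j=\xi_j(\mathbf y)^2/2>0$.

Define $s$ by $s^2D_q(\mathbf y)=2\ln n$, and let $h_j=\lceil s^2\bar p_j/\ln2\rceil$. Then $m\leqslant|\mathbf h|\leqslant m+d$. Choose the end $w_j=1$ if $y_j>0$ and the end $w_j=0$ otherwise. On the windows in (11), the variables $p_j=\ln(1/\hat w_j)$ equal $s^2\bar p_j+O(1)$. We call a quantity *negligible* if it is $O(\mathrm e^{-cs^2})$ for some $c>0$.

Uniformly on these windows, we claim that

$$\frac{x_i}{s}\to y_i,\qquad s\,\frac{\partial x_i}{\partial p_j}\to\frac{\partial\Upsilon_i}{\partial p_j}(\bar{\mathbf p}).\tag{12}$$

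For $i=0$ this follows from the tail of the radial law. Proceed by induction, assuming by symmetry that $y_i>0$. By (1),

$$\bar\Phi(z_i-\mu_i)=\bar\Phi(b_i-\mu_i)+\hat w_iP_i .$$

The last term is $\exp(-s^2y_i^2/2+o(s^2))$, and it dominates because $b_i(\mathbf y)>y_i$. So $z_i/s\to y_i$, and Mills' ratio gives $\partial z_i/\partial p_i=\hat w_i\tau_i\sim1/(sy_i)$.

In (8), $B_i$ is negligible and $A_i\sim\phi(a_i-\mu_i)/(sy_iP_i)$. If $i$ is active, then $A_i\to c_i(\mathbf y)/y_i$. If it is inactive, then either $A_i$ is negligible or $a_i\equiv0$. This proves (12).

Mills' ratio also gives, for $k\leqslant q$,

$$\ln P_k=-\tfrac12s^2c_k(\mathbf y)^2+o(s^2),\qquad\nabla\ln P_k=-(1+o(1))\,s\,c_k(\mathbf y)\nabla c_k+\text{negligible}.\tag{13}$$

**Step 4: nonzero slopes.** Let $\tilde H$ be a sum of squares of linear forms in $x_0,\ldots,x_{q-1}$, among them all $c_k$ with $k<q$. Let $v_1$ be the set of $j$ for which $x_j$ occurs in one of the forms. We claim that $\tilde H\circ\Upsilon\to\infty$ as $p_j\to\infty$, for each $j\in v_1$.

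If $x_j$ occurs in some $c_k$ with $k<q$, take the smallest such $k$. Among $\Upsilon_0,\ldots,\Upsilon_{k-1}$, only $\Upsilon_j$ depends on $p_j$, so $|c_k(\Upsilon)|\to\infty$. Otherwise $\Upsilon_j$ is the only coordinate that depends on $p_j$, and any form containing $x_j$ diverges.

The analytic function $\frac12\partial(\tilde H\circ\Upsilon)/\partial p_j$ is therefore not identically zero. After an arbitrarily small change of $\mathbf y$, its value $\gamma_j$ at $\bar{\mathbf p}$ is nonzero for every $j\in v_1$. For $j\notin v_1$ we have $\gamma_j=0$.

Now suppose that a positive function $\tilde F$ satisfies, uniformly on the windows,

$$\ln\tilde F=-\tfrac12s^2\tilde H(\mathbf y)+o(s^2),\qquad\partial\ln\tilde F/\partial p_j\to-\gamma_j .\tag{14}$$

Let $\tilde F^\circ$ be its value at $\omega=\mathbf 1$. Then on each window,

$$\tilde F=\tilde F^\circ\Big(\prod_{j\in v_1}\omega_j^{\gamma_j}+o(1)\Big),\qquad\tilde F^\circ=n^{-\tilde H(\mathbf y)/D_q(\mathbf y)+o(1)}.\tag{15}$$

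**Step 5: the tilted estimator.** Take $q=d$ and $\tilde H=\sum_{k\leqslant d}c_k^2$, which equals $H$ near $\mathbf y$. By (12) and (13), $\tilde F=F_{\rm T}$ satisfies (14). The coordinates outside $v_1$ need a finer estimate, and this is where condition (a) enters.

Let $j\notin v_1$. By (8), (13) and induction, $\partial x_i/\partial p_j$ is negligible for all $i\neq j$, and so is every $\partial\ln P_k/\partial p_j$. Up to a negligible error, $\ln F_{\rm T}$ thus depends on $p_j$ only through the term $\varphi_j(x_j)$, where

$$\varphi_0(r)=(\nu-1)\ln r-\eta r,\qquad\varphi_j(z)=-\mu_jz\quad(j\geqslant1).$$

Put $g_j=\varphi_j'(sy_j)/(sy_j)$. Condition (a) and $\nu>1$ give $cs^{-2}\leqslant|g_j|\leqslant C/s$ for large $s$.

Fix the coordinates in $v_1$. Up to a negligible relative error, $F_{\rm T}$ is then its value at $\omega_j=1$ $(j\notin v_1)$ times a product of one-variable factors

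$$1-g_j\ln\omega_j+o(g_j),\qquad j\notin v_1,$$

uniformly in the fixed coordinates. Integrating these factors first, and then using (15), we find

$$M_{\mathbf h}=\tilde F^\circ\prod_{j\notin v_1}\big(-g_jJ'(0)\big)\Big(\prod_{j\in v_1}J(\gamma_j)+o(1)\Big).$$

The same holds at each level in (11). Hence $\mathrm{rmse}_n(F_{\rm T})\geqslant n^{-1-H(\mathbf y)/D_d(\mathbf y)-o(1)}$ for a dense set of $\mathbf y\in\mathscr C$. Since $H$ and $D_d$ are continuous and $\theta_{\rm T}=1+\inf_{\mathscr C}H/D_d$, Theorem 3.1 follows. ∎

**Step 6: the Genz estimator.** Let $q$ attain the minimum in (2). Define $K(\mathbf y)$ and $\Delta(\mathbf y)$ as in Appendix A with $k=q$, and let $Q(\mathbf y)$ be the standard normal measure of $K(\mathbf y)$. Then $F_v=Q\prod_{k<q}P_k$. We take

$$\tilde H=\sum_{k<q}\delta_k^2+\Delta^2 .$$

The polyhedron $K(\mathbf y)$ is an intersection of half-spaces $\{\mathbf z':\mathbf n^\top\mathbf z'\leqslant e(\mathbf y)\}$ with distinct unit normals $\mathbf n$. By the hypotheses of Theorem 3.2, every one of $x_0,\ldots,x_{q-1}$ occurs in each linear offset $e$. For $\mathbf y$ in a dense open set, one of the following two cases holds throughout a neighborhood of $\mathbf y$.

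*Case 1: $\mathbf 0\notin K$.* The nearest point of $K$ is the projection of the origin on an intersection of walls with independent normals. There are finitely many such intersections, so we may assume that $\Delta^2$ is locally a fixed positive definite quadratic form in the offsets of a nonempty set of walls. Thus Step 4 applies with $v_1=v$.

The function $Q$ is smooth, and it is log-concave by Prékopa (1973). Since $K(s\mathbf y')=sK(\mathbf y')$ and $K(\mathbf y')$ is convex with nonempty interior, we have $s^{-2}\ln Q(s\mathbf y')\to-\Delta(\mathbf y')^2/2$ near $\mathbf y$. When differentiable concave functions converge pointwise to a finite differentiable limit on an open convex set, the functions and their gradients converge locally uniformly (Rockafellar 1970, Theorems 10.8 and 25.7). Together with (12) and (13), this shows that $\tilde F=F_v$ satisfies (14).

*Case 2: $\mathbf 0$ is interior to $K$.* Locally $\Delta$ equals a single form $e>0$, which is the offset of $N\geqslant1$ walls, and the other offsets are strictly larger. Again $v_1=v$. Because the normals are distinct, the intersection of two excluded half-spaces is empty or at distance greater than $\Delta$ from the origin. Bonferroni's inequalities therefore give $1-Q\sim N\bar\Phi(e)$ uniformly on the windows.

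The product $\prod_{k<q}P_k$ does not depend on $w_{q-1}$, so it contributes nothing to $M_{\mathbf h}$. We may thus replace $F_v$ by $-(N+o(1))\tilde F$, where $\tilde F=\bar\Phi(e)\prod_{k<q}P_k$ satisfies (14).

In both cases $\prod_{j\in v}J(\gamma_j)\neq0$, so (15) and (11) give

$$\mathrm{rmse}_n(F_{\rm G})\geqslant n^{-1-\tilde H(\mathbf y)/D_q(\mathbf y)-o(1)}$$

for a dense set of $\mathbf y\in\mathscr C$. The function $\Delta=\operatorname{dist}(\mathbf 0,K)+\operatorname{dist}(\mathbf 0,K^c)$ is continuous on $\mathscr C$, because $K(\mathbf y)$ is a fixed linear image of a box whose finite endpoints are linear in $\mathbf y$.

Finally, let $\mathbf x\in\mathscr R_q$ attain $\theta_{\rm G}$, and let $\mathbf y$ be its projection. Then $(z_q,\ldots,z_d)\in\partial K(\mathbf y)$, so $\|\mathbf x\|^2\geqslant D_q(\mathbf y)+\tilde H(\mathbf y)$. Hence $1+\inf_{\mathscr C}\tilde H/D_q\leqslant\theta_{\rm G}$, and Theorem 3.2 follows. ∎
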